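# A short proof of the relative uniform convergence bound for ERM with strongly mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Zou, Li and Xu (2009) bounded the rate of relative uniform convergence of empirical risks for exponentially strongly mixing observations. We give a short, self-contained proof of their theorem, with slightly better constants and without its restriction on the size of the deviation. The exponential factors are normalized to have mean at most one before the dependence is treated. The dependence then enters through one telescoping sum, whose terms are bounded directly from the definition of mixing. No Bernstein inequality, moment condition or covariance lemma is quoted. The same argument gives a generalization bound that needs no positive lower bound on the risk.

**Keywords** ERM principle · Relative uniform convergence · Strong mixing · Covering number

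## 1 Introduction

The analysis of Empirical Risk Minimization (ERM) rests on comparing empirical and expected risks uniformly over a hypothesis space. For independent observations this comparison is classical. Vapnik (1998) treated both absolute and relative deviations, and Cucker and Smale (2002) developed the covering argument for compact spaces of functions.

Dependent observations require additional work. Yu (1994) and Vidyasagar (2002) obtained uniform convergence rates for mixing sequences. Modha and Masry (1996, Theorem 4.3) proved a Bernstein inequality for exponentially strongly mixing sequences, in which an effective number of observations replaces the sample size. For these sequences Zou and Li (2007) bounded the uniform absolute deviation, and Zou, Li and Xu (2009, Theorem 1) bounded the uniform relative deviation. Steinwart and Christmann (2009) and Hang et al. (2016) derived oracle inequalities, taking Bernstein inequalities of this kind as their input. Merlevède et al. (2009) improved the dependence on the sample size for geometric mixing rates, by a longer argument and with different constants.

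Our purpose is to simplify the proof of the theorem of Zou, Li and Xu. The shortest earlier route that we know combines a covering argument with the Modha–Masry inequality, which is either quoted or reproved. We replace that inequality, together with the lemmas behind it, by one elementary lemma, and we shorten the covering argument to a few lines.

Several ingredients come from earlier work. The use of convexity over residue classes of indices goes back to Hoeffding (1963), and our choice of lag is that of Modha and Masry. Henzi and Ziegel (2022) averaged products of normalized factors over residue classes, assuming that each factor has conditional mean at most one. Abélès et al. (2024) used equally weighted residue classes under an almost sure bound on conditional means. Strong mixing does not supply such conditional bounds, and our lemma adapts the averaged product to this setting. Its covariance estimate is of the type due to Ibragimov (1962), obtained from the identity of Hoeffding (1940) as in Rio (1993). What we contribute is the short proof assembled from these ideas.

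Section 2 fixes the notation. Section 3 states the results and compares the proofs. Section 4 proves the relative uniform convergence bound, Section 5 proves a generalization bound, and Section 6 concludes.

## 2 Preliminaries

We work in the setting of Zou et al. (2009). Let $\mathcal Z=\{z_i\}_{i=-\infty}^{\infty}$ be a stationary sequence. Write $\sigma_{-\infty}^{i}$ and $\sigma_i^{\infty}$ for the $\sigma$-algebras generated by $\{z_j:j\le i\}$ and $\{z_j:j\ge i\}$.

**Definition 1** (Rosenblatt 1956) The strong mixing coefficients of $\mathcal Z$ are

$$\alpha(j)=\sup\big\{|P(A\cap B)-P(A)P(B)| : A\in\sigma_{-\infty}^{0},\ B\in\sigma_j^{\infty}\big\}.$$

**Assumption 1** There are $\overline\alpha,\beta,c>0$ such that $\alpha(j)\le\overline\alpha\exp(-cj^\beta)$ for all $j\ge1$.

For a sample $z_1,\dots,z_n$, put

$$k=\big\lceil(8n/c)^{1/(\beta+1)}\big\rceil,\qquad m=\frac nk,\qquad n^{(\alpha)}=\lfloor m\rfloor,\qquad C_*=1+e^{-4}\overline\alpha .$$

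Since $ck^\beta\ge 8m$, Assumption 1 gives

$$\alpha(k)\le\overline\alpha e^{-8m}. \tag{1}$$

Given a hypothesis space $\mathcal H$ and a loss $\ell$, the expected and empirical risks of $f\in\mathcal H$ are

$$\mathcal E(f)=\mathrm E\,\ell(f,z_1),\qquad \mathcal E_n(f)=\frac1n\sum_{i=1}^n\ell(f,z_i).$$

The ERM algorithm returns a minimizer $f_{\mathbf z}$ of $\mathcal E_n$ over $\mathcal H$.

**Definition 2** The covering number $\mathcal N(\mathcal H,\rho)$ is the least number of disks of radius $\rho$ in the uniform norm whose union contains $\mathcal H$.

We take the centers in $\mathcal H$, as the proof of Zou et al. does. Remark 2 shows that the theorem also holds when arbitrary centers are allowed. We make two assumptions.

(i) *Hypothesis space.* The set $\mathcal H$ is nonempty, its covering numbers are finite, and $0<r<\mathcal E(f)\le s$ for all $f\in\mathcal H$.

(ii) *Loss function.* There are finite constants $M,L>0$ such that, for all $f,f'\in\mathcal H$ and all $z$,

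$$|\ell(f,z)|\le M,\qquad |\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty .$$

Zou et al. take $\mathcal H$ inside a Hölder ball on a compact set, which makes the covering numbers finite. The loss may take either sign.

## 3 Main results

**Theorem 1** *Suppose that Assumption 1, (i) and (ii) hold, and that $\mathrm{Var}\,\ell(f,z_1)\le\sigma^2$ for all $f\in\mathcal H$. Let $\varepsilon>0$ and $\tau=\frac{r\sqrt r}{\sqrt s(s+4r)}\varepsilon$. Then*

$$\mathrm{Prob}\left\{\sup_{f\in\mathcal H}\frac{\mathcal E(f)-\mathcal E_n(f)}{\sqrt{\mathcal E(f)}}\ge\varepsilon\right\}\le C_*\,\mathcal N\!\left(\mathcal H,\frac{\varepsilon r\sqrt r}{(s+4r)L}\right)\exp\left\{\frac{-s\tau^2m}{2(\sigma^2+\tau\sqrt sM/3)}\right\}. \tag{2}$$

Because $C_*\le1+4e^{-2}\overline\alpha$, $s>r$ and $m\ge n^{(\alpha)}$, the original statement follows at once.

**Corollary 1** (Zou et al. 2009, Theorem 1) *Under the same hypotheses, for $0<\varepsilon\le2r$ and $C=1+4e^{-2}\overline\alpha$,*

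$$\mathrm{Prob}\left\{\sup_{f\in\mathcal H}\frac{\mathcal E(f)-\mathcal E_n(f)}{\sqrt{\mathcal E(f)}}\ge\varepsilon\right\}\le C\,\mathcal N\!\left(\mathcal H,\frac{\varepsilon r\sqrt r}{(s+4r)L}\right)\exp\left\{\frac{-r\tau^2n^{(\alpha)}}{2(\sigma^2+\tau\sqrt sM/3)}\right\}.$$

*Remark 1* We compare our proof with that in Section 4 of Zou et al. The first three points concern the part that follows Modha and Masry, so they also apply to a proof that quotes their inequality.

(a) The earlier proof splits the indices into blocks of two sizes, weights the blocks by size, and makes the resulting estimates uniform over the blocks. Here each factor has mean at most one, so the differences in size play no role and no weights are needed.

(b) The earlier proof estimates a product of expectations and, separately, the error in factorizing the expectation, for which it quotes a covariance inequality for many factors. Here identity (3) leaves only the constant $1$ and covariances of two variables.

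(c) The earlier proof uses a condition on moments of every order and quotes a lemma of Craig (1933). Here the inequality $e^x\le1+x+x^2$ suffices.

(d) The earlier covering argument passes through an auxiliary functional and two chains of probability estimates. Here it is the subtraction $5\delta-2\delta=3\delta$, where $\delta=\tau\sqrt s$. Keeping this factor $3$ is what allows the cruder estimate in (c) without any loss in the final constants.

The proof of Theorem 1 uses the lower bound $r$ to remove the denominator $\sqrt{\mathcal E(f)}$. For nonnegative losses the same method gives a bound of the familiar relative form in which $r$, $s$ and $\sigma$ do not appear. This bound is not used in proving Theorem 1.

**Proposition 1** *Suppose that Assumption 1 and (ii) hold, that $\ell\ge0$, and that $\mathcal H$ is nonempty with finite covering numbers. For $\delta>0$ and $\eta\in(0,1]$, let*

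$$a=\left[\frac{2M}{m}\ln\frac{C_*\,\mathcal N(\mathcal H,\delta/L)}{\eta}\right]^{1/2}.$$

*With probability at least $1-\eta$, every $f\in\mathcal H$, and in particular $f_{\mathbf z}$, satisfies*

$$\mathcal E(f)\le\mathcal E_n(f)+a\sqrt{\mathcal E_n(f)+\delta}+a^2+2\delta .$$

## 4 Proof of relative uniform convergence bound

Mixing is used only in the following lemma.

**Lemma 1** *Let Assumption 1 hold, and let $h$ be a measurable function with $h\le2$ and $\mathrm E\,e^{h(z_1)}\le1$. Then, for all $t>0$,*

$$\mathrm{Prob}\Big\{\frac1n\sum_{i=1}^nh(z_i)\ge t\Big\}\le C_*e^{-mt}.$$

*Proof* Put $g_i=e^{h(z_i)}$ and $G=(g_1\cdots g_n)^{1/k}$. The event in question is $\{G\ge e^{mt}\}$, so by Markov's inequality it suffices to show that $\mathrm EG\le C_*$.

Define $W_i=1$ for $i\le0$ and $W_i=g_iW_{i-k}$ for $1\le i\le n$. Then $g_1\cdots g_n=W_{n-k+1}\cdots W_n$. By the arithmetic–geometric mean inequality and telescoping,

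$$G\le\frac1k\sum_{i=n-k+1}^{n}W_i=1+\frac1k\sum_{i=1}^n(g_i-1)W_{i-k}. \tag{3}$$

If $m\le1$, every $W_{i-k}$ in the last sum equals $1$, and $\mathrm EG\le1$.

Let $m>1$. The variable $W_{i-k}$ is $\sigma_{-\infty}^{i-k}$-measurable and is a product of at most $m$ factors, each in $[0,e^2]$. Write $g_i$ and $W_{i-k}$ as integrals of the indicators of their level sets. Using $\mathrm Eg_i\le1$, then Definition 1 with stationarity, and finally (1), we get

$$\begin{aligned}
\mathrm E[(g_i-1)W_{i-k}]&\le\mathrm{Cov}(g_i,W_{i-k})\\
&=\int_0^{e^2}\!\!\int_0^{e^{2m}}\mathrm{Cov}\big(\mathbf 1_{\{g_i>u\}},\mathbf 1_{\{W_{i-k}>w\}}\big)\,dw\,du\\
&\le e^{2+2m}\alpha(k)\le\overline\alpha e^{2-6m}.
\end{aligned}$$

Hence $\mathrm EG\le1+\overline\alpha\,me^{2-6m}\le C_*$, because $me^{-6m}$ decreases for $m\ge1$. □

We shall also use the inequality

$$e^x\le1+x+x^2\qquad(x\le3/2). \tag{4}$$

It holds at $x=3/2$, since $e^{3/2}<4.75$. It therefore holds for smaller $x$, since $(e^x-1-x)/x^2=\int_0^1(1-u)e^{ux}\,du$ is increasing.

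*Proof of Theorem 1* Put

$$\delta=\tau\sqrt s=\frac{\varepsilon r\sqrt r}{s+4r},\qquad v=4\Big(\sigma^2+\frac{\delta M}3\Big),\qquad\lambda=\frac\delta v .$$

Let $f_1,\dots,f_N$ be the centers of a cover of $\mathcal H$ by $N=\mathcal N(\mathcal H,\delta/L)$ disks of radius $\delta/L$, and set $X_j(z)=\mathcal E(f_j)-\ell(f_j,z)$.

*Step 1: reduction to the centers.* Since $s>r$, we have $\varepsilon>5\delta/\sqrt r$. On the event in (2), the ratio therefore exceeds $5\delta/\sqrt r$ for some $f\in\mathcal H$. As $\mathcal E(f)>r$, this gives $\mathcal E(f)-\mathcal E_n(f)>5\delta$. Replacing $f$ by the center of its disk changes each risk by at most $\delta$, so

$$\frac1n\sum_{i=1}^nX_j(z_i)>3\delta \tag{5}$$

for some $j\le N$.

*Step 2: the bound at one center.* For each $j$ we have

$$\mathrm EX_j(z_1)=0,\qquad X_j\le2M,\qquad \mathrm EX_j(z_1)^2\le v. \tag{6}$$

Thus $\lambda X_j\le2M\delta/v\le3/2$, and (4) gives

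$$\mathrm E\,e^{\lambda X_j(z_1)}\le1+\lambda^2v=1+\lambda\delta\le e^{\lambda\delta}.$$

Lemma 1 therefore applies to $h=\lambda(X_j-\delta)$ with $t=2\lambda\delta$. It bounds the probability of (5) by

$$C_*e^{-2\lambda\delta m}=C_*\exp\left\{\frac{-\delta^2m}{2(\sigma^2+\delta M/3)}\right\}.$$

Summing over $j$ and substituting $\delta=\tau\sqrt s$ proves (2). □

*Remark 2* Suppose that the disks $D_1,\dots,D_N$ of a minimal cover may have centers outside $\mathcal H$, where nothing is assumed about the loss. In place of $\ell(f_j,\cdot)$, use the usual lower bracket

$$\ell_j=\inf_{f\in D_j\cap\mathcal H}\ell(f,\cdot),\qquad X_j=\mathrm E\,\ell_j(z_1)-\ell_j .$$

It is measurable, because the infimum can be taken over a countable dense subset. For every $f\in D_j\cap\mathcal H$ we have $0\le\ell(f,\cdot)-\ell_j\le2\min\{\delta,M\}$. Hence $X_j\ge\mathcal E(f)-\ell(f,\cdot)-2\delta$, which gives (5).

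The difference $\ell(f,z_1)-\ell_j(z_1)$ has standard deviation at most $\min\{\delta,M\}\le\sqrt{\delta M}$. The triangle and Cauchy–Schwarz inequalities then yield

$$\mathrm EX_j(z_1)^2\le\big(\sigma+\sqrt{\delta M}\big)^2\le(1+3)\Big(\sigma^2+\frac{\delta M}3\Big)=v.$$

Since also $|\ell_j|\le M$, all of (6) holds, and Step 2 applies unchanged. So Theorem 1 and Corollary 1 hold for either convention on covering numbers.

## 5 Proof of generalization bound

We apply Lemma 1 with a different choice of $h$.

*Proof of Proposition 1* Let $f_1,\dots,f_N\in\mathcal H$ be the centers of a cover by $N=\mathcal N(\mathcal H,\delta/L)$ disks of radius $\delta/L$. Fix $j$ and write $\mu=\mathcal E(f_j)$. We claim that

$$\mathrm{Prob}\big\{\mu-\mathcal E_n(f_j)>a\sqrt\mu\big\}\le\eta/N. \tag{7}$$

If $\mu=0$, the event is empty. Otherwise put

$$\theta=\frac a{\sqrt\mu},\qquad b=\Big(\theta-\frac{\theta^2}2\Big)\frac\mu M,\qquad h=b-\frac\theta M\,\ell(f_j,\cdot).$$

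Then $h\le b\le1/2$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\ell^2\le M\ell$, we obtain $\mathrm E\,e^{h(z_1)}\le e^b(1-b)\le1$. On the event in (7),

$$\frac1n\sum_{i=1}^nh(z_i)=\frac\theta M\big(\mu-\mathcal E_n(f_j)\big)-\frac{a^2}{2M}>\frac{a^2}{2M}.$$

Lemma 1 bounds the probability of this by $C_*e^{-ma^2/(2M)}=\eta/N$, which proves (7).

With probability at least $1-\eta$, then, every center satisfies $\mathcal E(f_j)\le\mathcal E_n(f_j)+a\sqrt{\mathcal E(f_j)}$. This quadratic inequality implies $\sqrt{\mathcal E(f_j)}\le a+\sqrt{\mathcal E_n(f_j)}$, and hence

$$\mathcal E(f_j)\le\mathcal E_n(f_j)+a\sqrt{\mathcal E_n(f_j)}+a^2.$$

For $f$ in the disk centered at $f_j$, we have $\mathcal E(f)\le\mathcal E(f_j)+\delta$ and $\mathcal E_n(f_j)\le\mathcal E_n(f)+\delta$. The proposition follows. □

## 6 Conclusions

We have proved the relative uniform convergence bound of Zou, Li and Xu for every sample size and every $\varepsilon>0$, starting from the definition of strong mixing. Two observations shorten the proof. Normalizing the factors first reduces the treatment of dependence to the telescoping inequality (3). Passing directly to the centers of a cover leaves enough room to replace Bernstein's moment estimate by a quadratic bound on the exponential.

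The effective number of observations is still of order $n^{\beta/(\beta+1)}$. It would be interesting to know whether an equally short argument can reach the nearly linear order obtained by Merlevède et al. (2009) for $\beta\ge1$.
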